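# Knowledge Continuity Prefers Fractals: The Least Volatile Representations of a Predictor

Claude

*Autonomous unpublished manuscript*

## Abstract

Knowledge continuity scores a hidden layer by its *volatility*, the expected ratio of a change in loss to a distance between representations. We ask which representation of a given predictor has the best score once scale is fixed. When labels are noiseless and the loss has a density, the answer is unique: a curve of Hausdorff dimension exactly 3 that encodes the loss and nothing else. Under two-sided density bounds, restricting a layer to width $d$ and requiring a margin $\gamma$ between classes raises the least volatility by $\Theta(d^{-7/3}+\gamma^5)$. The fractal geometry persists at finite width. For every $d\ge3$, minimizers exist, are almost nowhere differentiable functions of the loss, and have dimension at least $3/2$. Finally, we disprove the finite-dimension conjecture of Sun, Ma, Ge and Vosoughi even after normalizing scale, and show that a related obstruction does hold under label noise. There, no space of finite Hausdorff dimension is optimal, and the price of width becomes $\Theta(1/d)$.

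## 1 Introduction

Lipschitz guarantees of robustness require a metric on inputs, which domains such as language do not supply. Sun, Ma, Ge and Vosoughi [1] proposed *knowledge continuity* as a replacement. It compares differences in loss with distances in a hidden layer, and calls the expected ratio the volatility of that layer. They use volatility to state certificates, to compare layers, and as a training penalty.

A predictor can be factored through many different hidden spaces, and its volatility depends on the choice. The expressiveness argument of [1] uses a discrete metric, and its authors conjecture that infinite Hausdorff dimension cannot be avoided. Their regularizer, meanwhile, moves a layer of finite width toward lower volatility. Both raise a prior question:

> *If the predictions stay fixed and the representation is free, what geometry does knowledge continuity select?*

Since volatility imitates a Lipschitz constant, one might expect a smooth representation with well-separated classes. The optimum has neither property. Our contributions are as follows:

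- We determine the least volatile representation, both at fixed mean squared distance and in the unit ball. It is a fractional Brownian helix, or a stereographic image of one.
- We prove matching upper and lower bounds on the cost of finite width and of class separation. We also show that minimizers at every width $d\ge 3$ collapse onto a fractal image of the loss.
- We disprove the conjecture of [1] in normalized form, and show that label noise decides whether the optimal geometry has finite dimension.

## 2 Related Works

**Knowledge continuity.** The constructions of [1] give upper bounds on volatility through the discrete metric and the input metric. We know of no earlier sharp lower bound or description of minimizers. Our proofs use their definitions but none of their theorems.

**Optimal features.** Treating features as free variables is standard in the study of neural collapse [2, 3], where optimal features collapse to the vertices of a simplex. Murray and Pickarski [4] relax pairwise embedding problems to couplings and prove, for a class of nonsingular costs, that minimizers are deterministic. We borrow their relaxation. Our cost is singular on the diagonal, and our proof of determinism rests on an estimate for that singularity.

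**Fractal minimizers.** Balagué, Carrillo, Laurent and Raoul [5] bound the dimension of minimizers of interaction energies from below by spreading mass over small spheres; see [6] for corresponding bounds on the mass of balls. We adapt this idea to a repulsion that vanishes between points of equal loss. Carrillo and Shu [7] obtain fractal behavior from specially constructed potentials. Hinz, Tölle and Viitasaari [8] obtain it in problems where rectifiable curves are inadmissible or have infinite energy. In our problem a straight segment is admissible and has finite energy, so roughness comes from optimality alone.

**Snowflakes and random features.** The helix we use is classical [9, 10]. Our finite-width construction uses random Fourier features [11], keeping the leading modes exact and sampling the rest, in the spirit of Hutch++ [12]. The matching lower bound reduces to a low-rank approximation argument of Eckart–Young type.

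## 3 Preliminaries

**Notations.** Let $(X,Y)$ be a random input and label in standard Borel spaces $\mathcal X,\mathcal Y$. Fix a measurable predictor $f:\mathcal X\to\mathcal Y$ with loss $L=\mathcal L(f(X),Y)\ge0$. We assume that $L$ is integrable and not almost surely constant. Primes denote an independent copy, and

$$\Delta=|L-L'|,\qquad \rho=\mathbb E[\Delta\mid X,X']^{1/3},\qquad V_*=(\mathbb E\rho^2)^{3/2}.$$

The loss is *noiseless* if it is almost surely a function of $X$, as in the expressiveness results of [1]. In that case $\rho=\Delta^{1/3}$. The *dimension* of a random variable is the infimum of the Hausdorff dimensions of Borel sets that contain it almost surely. We set $0/0=0$. Constants in $\lesssim$ and $\asymp$ may depend on the data distribution and the predictor, but never on the width, margin or representation.

**Negative definite kernels.** A symmetric kernel $N$ is negative definite if $\sum_{i,j}c_ic_jN(u_i,u_j)\le0$ whenever $\sum_i c_i=0$. We use two standard facts [13, Ch. 3]. If $N\ge0$ is negative definite, so is $N^{2/3}$. A negative definite kernel that vanishes on the diagonal equals $\|\Psi(u)-\Psi(v)\|^2$ for some map $\Psi$ into a Hilbert space. Applied to $|s-t|$, these facts give the *helix* $\Gamma:\mathbb R\to\ell_2$, with

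$$\|\Gamma(s)-\Gamma(t)\|=|s-t|^{1/3}.$$

This is fractional Brownian motion of Hurst index $1/3$, viewed as a curve of random variables.

## 4 Least Volatile Representations

We first remove the dependence of volatility on scale, and then minimize it under increasingly strong restrictions.

- We ***identify*** the optimum at unlimited width (Thms. 4.1, 4.2).
- We ***quantify*** the cost of width and margin, and ***describe*** the minimizers at finite width (Thms. 4.3, 4.4).
- We ***determine*** when finite Hausdorff dimension is an obstruction (Cor. 4.5, Thm. 4.6).

### 4.1 Defining Normalized Volatility

**Definition 1 (Representation).** A *representation* is $Z=\phi(X)$, where $\phi$ is a Borel map into a separable metric space $(\mathcal Z,d_{\mathcal Z})$. It has *width* $d$ if $\mathcal Z$ is Euclidean $\mathbb R^d$. It is a *hidden layer of $f$* if $f=g\circ\phi$ for a measurable $g$, so that $(\phi,g)$ is a metric decomposition in the sense of [1].

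**Definition 2 (Normalized Volatility).** With $R=d_{\mathcal Z}(Z,Z')$, put

$$\sigma(Z)=\mathbb E\frac{\Delta}{R},\qquad S(Z)=(\mathbb ER^2)^{1/2},\qquad V(Z)=S(Z)\,\sigma(Z).$$

We consider only representations with $0<S<\infty$.

Here $\sigma$ is the expected volatility that is estimated and penalized in [1, Alg. 1]. Their Definition 2 also discards pairs with $f(X)=f(X')$, which changes nothing when $f(X)$ has no atoms.

Some normalization is necessary, since inflating the metric sends $\sigma$ to zero. The quantity $V$ is the volatility at unit mean squared distance. For Euclidean features, this amounts to fixing their total variance.

### 4.2 The Optimal Geometry

**Theorem 4.1.** *Suppose the loss is noiseless. Every representation satisfies $V(Z)\ge V_*$, with equality if and only if $R=\lambda\Delta^{1/3}$ almost surely for some $\lambda>0$. Equality holds for $\Gamma(L)$, and $V_*$ is also the infimum over hidden layers of $f$. Every minimizer is a function of $L$, and has dimension exactly 3 if $L$ has a density.*

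*Proof.* We may assume $\sigma<\infty$. Hölder's inequality gives

$$\mathbb E\Delta^{2/3}=\mathbb E\big[(\Delta/R)^{2/3}(R^2)^{1/3}\big]\le V(Z)^{2/3},$$

with equality exactly when $\Delta$ is proportional to $R^3$. The helix has this property, and Lem. A.1 approximates it by hidden layers.

For a minimizer, continuity gives $d_{\mathcal Z}(z,z')=\lambda|t-t'|^{1/3}$ for all $(t,z),(t',z')$ in the support of the law of $(L,Z)$. This support is therefore the graph of a map that multiplies Hausdorff dimension by 3. ∎

Architectures often normalize each activation vector instead of the variance. The minimizer then changes, but its local geometry does not.

**Theorem 4.2.** *Suppose $L\in[0,1]$ is noiseless, and let*

$$\Lambda=\max\big\{\mathbb E[\Delta^{2/3}\psi(L)\psi(L')]:\ \mathbb E|\psi(L)|^3\le1\big\}.$$

*The minimum of $\sigma$ over representations in the unit ball of $\ell_2$ is $\Lambda^{3/2}/\sqrt2$. It is attained on the unit sphere by an inverse stereographic projection of $\Gamma(L)$. Every minimizer is a function of $L$, and has dimension 3 if $L$ has a density.*

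*Proof sketch.* A weighted Hölder inequality gives a lower bound for each $\psi$. The Euler–Lagrange equation for the best $\psi$ identifies $\psi^{-2}$ with the conformal factor of a stereographic projection, which attains the bound. See Appendix A.

### 4.3 The Price of Width and Margin

The helix identifies inputs of equal loss, even when they receive different predictions. We now measure the cost of keeping such inputs apart using finitely many coordinates.

Let $c(X)\in\{1,\dots,K\}$ be the predicted class. The *margin* at $x$ is the normalized distance to the other classes:

$$\gamma_Z(x)=\frac1{S(Z)}\sup\big\{r\ge0:\ \mathbb P[c(X')\ne c(x),\ d_{\mathcal Z}(\phi(x),Z')<r]=0\big\}.$$

Let $V_{d,\gamma}$ be the infimum of $V$ over hidden layers of $f$ of width $d$ with $\gamma_Z\ge\gamma$ almost surely.

**Definition 3 (Regular Loss).** A noiseless loss $L\in[0,1]$ is *regular* if there are $p_0,p_1>0$ such that, for every class $j$ and Borel set $B\subset[0,1]$,

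$$p_0|B|\le\mathbb P[L\in B,\ c(X)\ne j],\qquad \mathbb P[L\in B]\le p_1|B|.$$

For two classes of positive probability, this says that the loss within each class has a density bounded above and below.

**Theorem 4.3.** *There is an absolute constant $\gamma_0>0$ such that, for a regular loss, all $d\ge6K+1$ and all $0\le\gamma\le\gamma_0$,*

$$V_{d,\gamma}-V_*\asymp d^{-7/3}+\gamma^5.$$

*Moreover, every representation, of any width, satisfies*

$$\mathbb E\min\{\gamma_Z(X),1\}^5\lesssim V(Z)-V_*.\tag{4.1}$$

*Proof sketch.* Excess volatility controls $\mathbb E(R-\rho)^2$. A margin $\gamma$ moves a fraction of order $\gamma^3$ of all pairs by order $\gamma$. The Fourier coefficients of $|s-t|^{2/3}$ have order $k^{-5/3}$, so width $d$ leaves a squared error of order $d\cdot d^{-10/3}$. For the upper bound, we keep low frequencies, sample high ones, and give each class its own copy of the frequencies above order $\gamma^{-3}$. See Appendix B.

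By (4.1), ***the margin tends to zero in probability along every sequence of layers that approaches the least volatility.***

### 4.4 Minimizers at Finite Width

The helix does not fit isometrically in $\mathbb R^d$, and the straight segment $Z=Le_1$ has finite volatility. It is therefore plausible that finite width restores smoothness. The next result rules this out.

**Theorem 4.4.** *Suppose $L\in[0,1]$ is noiseless and its law $\nu$ has density at most $p_1$. For every $d\ge3$, $V$ attains its minimum over representations of width $d$. Every minimizer, scaled so that $S=V^{1/3}$, has the following properties.*

1. *$Z=\Phi(L)$ almost surely, for a Borel map $\Phi:[0,1]\to\mathbb R^d$.*
2. *Every ball of radius $r$ has probability at most $12\sqrt{p_1}\,r^{3/2}$. In particular, $Z$ has dimension at least $3/2$.*
3. *$\Phi$ is not Hölder of exponent greater than $2/3$ on any set of positive $\nu$-measure, and it is differentiable $\nu$-almost nowhere.*

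*Proof sketch.* We minimize over all couplings of $L$ with a point of $\mathbb R^d$. Optimality against spreading mass over spheres bounds the energy at short distances, which gives (2) and (3). If a positive fraction of loss values were split between two locations, moving mass between them would define a nonzero positive semidefinite form. The short-distance bound forces the trace of this form to vanish, a contradiction. See Appendix C.

### 4.5 Expressiveness and Label Noise

Conjecture 4.5 of [1] asserts that approximation error and volatility cannot both tend to zero along metric decompositions of finite Hausdorff dimension. Read literally, it is vulnerable to inflating the metric. It fails at fixed scale as well.

**Corollary 4.5.** *Every predictor with noiseless loss has a hidden layer in $\mathbb R^4$ with $V\le5\,\mathbb EL$. Hence any sequence of predictors whose approximation error tends to zero has four-dimensional decompositions whose normalized volatility tends to zero.*

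*Proof.* Jensen's inequality gives $V_*\le\mathbb E\Delta\le2\mathbb EL$. Lem. A.3, applied to $\Gamma(L)$, gives a representation of width 3 with $V\le3^{3/4}V_*<5\mathbb EL$. Now apply Lem. A.1. (A constant loss has zero volatility.) ∎

If we ask for *optimal* volatility, however, there is an obstruction of the conjectured kind.

**Theorem 4.6.** *Suppose $X$ has no atoms and $L\in[0,1]$ is not noiseless. Then $V_*$ is still the infimum of $V$ over hidden layers, but no representation in a separable metric space attains it. In particular, no space of finite Hausdorff dimension does. For $d\ge4$,*

$$V_{d,0}-V_*\asymp1/d.$$

*Proof sketch.* Noise keeps the ideal distance $\rho$ bounded below on a set of inputs of positive measure. A near-optimal representation must then carry a fixed amount of extra variance, and $d$ coordinates can spread it over at most $d$ directions. See Appendix D.

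## 5 Practical Applications

**Volatility has a computable baseline.** Apply Thm. 4.1 to a batch of $N$ distinct inputs with losses $L_i$, not all equal. The least normalized volatility is

$$\Big(N^{-2}\sum_{i,j}|L_i-L_j|^{2/3}\Big)^{3/2},$$

and it is attained in width $N-1$. Thus $V$ factors into $V_*$, which depends only on the losses, and $V/V_*\ge1$, which measures the layer against the ideal geometry. With free features, penalizing $V$ reduces to penalizing this measure of dispersion of the losses.

**A near-optimal score indicates small margins.** For a regular loss and $0<\gamma\le1$, (4.1) gives $\mathbb P[\gamma_Z\ge\gamma]\lesssim(V-V_*)/\gamma^5$. Conversely, Thm. 4.3 shows that imposing a margin of order $d^{-7/15}$ changes the best excess at width $d$ by only a constant factor.

**Dimension 3 is visible at finite width.** Take a regular loss, scale $Z$ so that $S=V^{1/3}$, and let $\varepsilon=V-V_*$. Lem. A.2 gives $\mathbb P[|R-\rho|>r/2]\lesssim\varepsilon/r^2$. For $r\le1$, both $\mathbb P[\rho\le r/2]$ and $\mathbb P[\rho\le3r/2]$ have order $r^3$. Hence, for a sufficiently large constant $C$,

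$$\mathbb P[R\le r]\asymp r^3\qquad\text{for }C\varepsilon^{1/5}\le r\le1.$$

Minimizers of width $d$ therefore show the pair statistics of a three-dimensional set down to scale $d^{-7/15}$.

## 6 Conclusion

At fixed scale and with noiseless labels, knowledge continuity selects a fractal encoding of the loss. Width $d$ costs order $d^{-7/3}$, and margin $\gamma$ costs order $\gamma^5$. Class separation is therefore inexpensive, but it must come from another part of the training objective. Infinite Hausdorff dimension is unnecessary for expressiveness, and becomes necessary for optimality under label noise. Appendix E lists the limits of these results.

## A Proof of Optimality on the Sphere

*Proof of Thm. 4.2.* The kernel $|s-t|^{2/3}$ is bounded, so it defines a compact operator $T$ on $L^2(\nu)$, where $\nu$ is the law of $L$. Its quadratic form therefore attains a maximum $\Lambda>0$ on the weakly compact unit ball of $L^3(\nu)$. We may take a maximizer $\psi\ge0$ with $\mathbb E\psi^3=1$. Its Euler–Lagrange equation is $T\psi=\Lambda\psi^2$. Below we write $\psi=\psi(L)$ and $\psi'=\psi(L')$.

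**Lower bound.** If $\|Z\|\le1$, then

$$\mathbb E[\psi^3\psi'^3R^2]=2\,\mathbb E[\psi^3\|Z\|^2]-2\,\|\mathbb E[\psi^3Z]\|^2\le2.$$

For $\sigma(Z)<\infty$, Hölder's inequality gives

$$\Lambda=\mathbb E\big[(\Delta/R)^{2/3}(\psi^3\psi'^3R^2)^{1/3}\big]\le2^{1/3}\sigma(Z)^{2/3}.\tag{A.1}$$

**Attainment.** Put

$$M=\mathbb E\psi,\quad v=\Gamma(L)-\frac{\mathbb E[\psi\Gamma(L)]}{M},\quad r^2=\frac{\mathbb E[\psi\|v\|^2]}{M},\quad u=\|v\|^2+r^2.$$

Expanding $\Delta^{2/3}=\|v-v'\|^2$ and using $\mathbb E[\psi v]=0$ gives $T\psi=Mu$ and $\Lambda=2M^2r^2$. Thus $r>0$, and $\psi^2=Mu/\Lambda$ is bounded above and below by positive constants. Define

$$Z_*=u^{-1}\big(2rv,\ \|v\|^2-r^2\big)\in\ell_2\oplus\mathbb R.$$

Direct expansion gives $\|Z_*\|=1$ and $\|Z_*-Z_*'\|=2r\Delta^{1/3}/\sqrt{uu'}$. Therefore

$$\sigma(Z_*)=\frac{\mathbb E[\Delta^{2/3}\sqrt{uu'}]}{2r}=\frac{\Lambda^2}{2rM}=\frac{\Lambda^{3/2}}{\sqrt2}.$$

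For any minimizer, equality in (A.1) makes $R$ proportional to $\Delta^{1/3}/(\psi\psi')$, and hence comparable to $\Delta^{1/3}$. The support argument of Thm. 4.1 completes the proof. ∎

### A.1 Technical Lemmas

These lemmas are used throughout, and none assumes a noiseless loss.

**Lemma A.1.** *Let $Z$ be a Hilbert-valued representation and $\epsilon>0$. Adding one coordinate produces a hidden layer of $f$ whose distances satisfy $R^2\le\tilde R^2\le R^2+\epsilon^2$.*

*Proof.* Append $\epsilon\,\iota(f(X))$, where $\iota$ is a Borel isomorphism of $\mathcal Y$ onto a Borel subset of $[0,1]$. ∎

Define

$$J(Z)=\sigma(Z)+\tfrac12S(Z)^2,\qquad \mathcal E(Z)=J(Z)-\tfrac32V_*^{2/3}.$$

Call $Z$ *calibrated* if $S=V^{1/3}$. Every representation with finite $V$ has exactly one calibrated rescaling.

**Lemma A.2.** *If $V(Z)<\infty$, then $J(Z)\ge\frac32V(Z)^{2/3}$, with equality exactly when $Z$ is calibrated. Also,*

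$$\mathcal E(Z)=\mathbb E\Big[(R-\rho)^2\Big(\frac12+\frac\rho R\Big)\Big].\tag{A.2}$$

*Consequently $V\ge V_*$, and every calibrated $Z$ satisfies*

$$\mathbb E(R-\rho)^2\le2V_*^{-1/3}\,(V(Z)-V_*).\tag{A.3}$$

*Proof.* The first claim is the AM–GM inequality for $\sigma/2,\sigma/2,S^2/2$. Conditioning on $X,X'$ gives $\sigma=\mathbb E[\rho^3/R]$. Thus (A.2) follows from the identity

$$2\rho^3+R^3-3\rho^2R=(R-\rho)^2(R+2\rho).$$

For calibrated $Z$ we obtain $\frac12\mathbb E(R-\rho)^2\le\frac32(V^{2/3}-V_*^{2/3})$. Concavity of $v\mapsto v^{2/3}$ gives (A.3). ∎

**Lemma A.3.** *For every representation $Z$ in $\ell_2$ and $d\ge3$, some representation of width $d$ has $V\le(d/(d-2))^{3/4}\,V(Z)$.*

*Proof.* Assume $V(Z)<\infty$ and calibrate $Z$. For independent standard Gaussians $g_{ij}$, let $\tilde Z_i=d^{-1/2}\sum_jg_{ij}Z_j$ for $i\le d$. These series converge almost surely. Given $X,X'$, the variable $\tilde R^2$ has the law of $R^2\chi_d^2/d$. Since $\mathbb E[d/\chi_d^2]=d/(d-2)$, Jensen's inequality gives

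$$\mathbb E_gJ(\tilde Z)\le\sqrt{d/(d-2)}\,J(Z).$$

Fix a realization that satisfies this bound and apply Lem. A.2. ∎

## B Proof of the Price of Width and Margin

We prove Thm. 4.3. Let $a_k\asymp k^{-5/3}$ be the coefficients of Lem. B.1. Write $\tau_n=\sum_{k>n}a_k$, so that $\tau_n\asymp n^{-2/3}$ for $n\ge1$.

**Lower bound from the margin.** Assume $V(Z)<\infty$, calibrate $Z$, and put $r(x)=\min\{S\gamma_Z(x),1\}$. Given $X=x$, regularity shows that the event

$$\{c(X')\ne c(x),\ \Delta\le r(x)^3/8\}$$

has probability at least $p_0r(x)^3/8$. On this event, $R\ge r(x)$ and $\rho\le r(x)/2$ almost surely. Hence

$$\mathbb E(R-\rho)^2\ge\frac{p_0}{32}\,\mathbb E\,r(X)^5.$$

Since $S\ge V_*^{1/3}$, (A.3) proves (4.1).

**Lower bound from the width.** Let $Z$ be calibrated of width $d$, and take $\tilde Z$ from Lem. B.2. Put $v(t)=\mathbb E[\tilde Z\mid L=t]$ and $w(t)=\mathbb E[|\tilde Z|^2\mid L=t]$. Then

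$$q(s,t):=\mathbb E[\tilde R^2\mid L=s,L'=t]=w(s)+w(t)-2\langle v(s),v(t)\rangle.$$

The density of $L$ is at least $p_0$. Thus (A.3), Lem. B.2 and Jensen's inequality give

$$V(Z)-V_*\gtrsim\int_0^1\!\!\int_0^1\big(q(s,t)-|s-t|^{2/3}\big)^2\,ds\,dt.\tag{B.1}$$

In the span of $\cos(\pi kt)$, $1\le k\le2d$, choose functions $\varphi_1,\dots,\varphi_d$ that are orthonormal in $L^2[0,1]$ and orthogonal to the $d$ coordinates of $v$. Each has integral zero, so $\iint q(s,t)\varphi_i(s)\varphi_i(t)\,ds\,dt=0$. By Lem. B.1,

$$\iint\big(q-|s-t|^{2/3}\big)\varphi_i(s)\varphi_i(t)\,ds\,dt=\sum_ka_k\Big|\int_0^1\varphi_i(t)e^{\mathrm i\pi kt}dt\Big|^2\ge\frac12\min_{k\le2d}a_k.$$

The last step keeps only the cosine parts with $k\le2d$. The functions $\varphi_i\otimes\varphi_i$ are orthonormal. Bessel's inequality therefore bounds the integral in (B.1) below by $\frac d4\min_{k\le2d}a_k^2\gtrsim d^{-7/3}$.

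**Construction.** Fix integers $m,n\ge1$. We define random weights $\hat a_k$, starting with $\hat a_k=a_k$ for $k\le m$ and $\hat a_k=0$ otherwise. Split the remaining frequencies into the groups

$$\{k:m<k\le n\}\quad\text{and}\quad\{k:k>\max(m,n)\}.$$

From each nonempty group, of total weight $A=\sum a_k$, draw $m$ independent frequencies with probabilities $a_k/A$. Each draw of $k$ adds $A/m$ to $\hat a_k$. Then $\mathbb E\hat a_k=a_k$. In every realization, at most $3m$ weights are nonzero, and

$$\sum_k\hat a_k=\tau_0,\qquad\sum_{k>n}\hat a_k=\tau_n.$$

With $e_1,\dots,e_K$ the standard basis of $\mathbb C^K$, set

$$Z=\bigoplus_{k\le n}\sqrt{\hat a_k/2}\;e^{\mathrm i\pi kL}\ \oplus\ \bigoplus_{k>n}\sqrt{\hat a_k/2}\;e^{\mathrm i\pi kL}\,e_{c(X)}.$$

This representation has real width at most $6Km$.

**One pair of inputs.** Fix a pair with $\Delta=h>0$, and write $Q=R^2=\sum_k\hat a_kb_k$. Here $b_k=1$ if $k>n$ and the classes differ, and $b_k=1-\cos\pi kh$ otherwise. The frequency $k=1$ gives the deterministic lower bound in

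$$2a_1h^2\le Q\le2\tau_0.\tag{B.2}$$

Let $\bar Q$ be the mean of $Q$ over the weights, and let $\kappa_n(h)=\sum_{k>n}a_k\cos\pi kh$. Lem. B.1 and the inequality $b_k\ge\frac12(1-\cos\pi kh)$ give

$$|\bar Q-\rho^2|\le|\kappa_n(h)|,\qquad\bar Q\ge\rho^2/2.$$

The variable $Q$ is a nonnegative constant plus at most $2m$ independent terms $\zeta_i\in[0,\beta]$, where $\beta=2\tau_m/m\asymp m^{-5/3}$. Hence $\operatorname{Var}Q\lesssim m^{-7/3}$ and $\sum_i\mathbb E\zeta_i^2\le\beta\bar Q$.

The bound $e^{-x}\le1-x+x^2/2$ for $x\ge0$ gives $\mathbb Ee^{\lambda(\bar Q-Q)}\le e^{\lambda^2\beta\bar Q/2}$ for $\lambda>0$. Markov's inequality with $\lambda=1/(2\beta)$ yields

$$\mathbb P[Q\le\bar Q/2]\le e^{-\bar Q/(8\beta)}\le e^{-h^{2/3}/(16\beta)}.$$

Let $\mathfrak e=h/R+Q/2-\frac32\rho^2$ be the integrand of (A.2). It is bounded by an absolute constant, by (B.2). When $Q>\bar Q/2$, we have $R>\rho/2$, and so

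$$\mathfrak e\le\tfrac52(R-\rho)^2\le\tfrac52(Q-\rho^2)^2/\rho^2.$$

Averaging over the weights therefore gives

$$\mathbb E\,\mathfrak e\lesssim\big(m^{-7/3}+\kappa_n(h)^2\big)h^{-2/3}+e^{-h^{2/3}/(16\beta)}.\tag{B.3}$$

**Averaging over pairs.** The density of $\Delta$ is at most $2p_1$, so it suffices to integrate (B.3) over $h\in[0,1]$. The exponential contributes $O(\beta^{3/2})=O(m^{-5/2})$. We have $|\kappa_n|\le\tau_n$, and Parseval's identity gives $\int_0^1\kappa_n^2\lesssim n^{-7/3}$. Splitting at $h=1/n$,

$$\int_0^1\kappa_n(h)^2h^{-2/3}dh\lesssim n^{-4/3}n^{-1/3}+n^{2/3}n^{-7/3}\lesssim n^{-5/3}.$$

Some realization therefore has $\mathcal E(Z)\lesssim m^{-7/3}+n^{-5/3}$. Lem. A.1, with $\epsilon\le1$ sufficiently small, turns it into a hidden layer of width at most $6Km+1$ with the same bound. By Lem. A.2,

$$V-V_*\le\big(V_*^{2/3}+\tfrac23\mathcal E\big)^{3/2}-V_*\lesssim m^{-7/3}+n^{-5/3}.$$

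Pairs in different classes satisfy $R^2\ge\tau_n$, while $S^2\le2\tau_0+1$. The margin is thus at least $\gamma_0n^{-1/3}$ for an absolute constant $\gamma_0\in(0,1]$. To finish, take $m=\lfloor(d-1)/(6K)\rfloor$. Take $n=\lfloor(\gamma_0/\gamma)^3\rfloor$ if $\gamma>0$, and $n=m^2$ if $\gamma=0$. ∎

### B.1 Technical Lemmas

**Lemma B.1.** *There are $a_k\asymp k^{-5/3}$, with absolute constants, such that $|h|^{2/3}=\sum_{k\ge1}a_k(1-\cos\pi kh)$ for $|h|\le1$.*

*Proof.* Let $-a_k$ be the cosine coefficients of $|h|^{2/3}$ on $[-1,1]$. Integration by parts gives

$$a_k=\frac43(\pi k)^{-5/3}\int_0^{\pi k}u^{-1/3}\sin u\,du.$$

The integrals over successive intervals of length $\pi$ alternate in sign and strictly decrease in size. The displayed integral therefore lies between its values at $k=2$ and $k=1$, both of which are positive. So the Fourier series converges uniformly. Subtracting its value at $h=0$ proves the identity. ∎

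**Lemma B.2.** *Suppose $\rho\le1$ and $Z$ has width $d$. There is a bounded $\mathbb R^d$-valued function $\tilde Z$ of $Z$ whose distances satisfy*

$$\mathbb E(\tilde R^2-\rho^2)^2\le81\,\mathbb E(R-\rho)^2.$$

*Proof.* Let $\varepsilon=\mathbb E(R-\rho)^2$. By Fubini's theorem, some $x_0$ with $z_0=\phi(x_0)$ satisfies $\mathbb E(|Z-z_0|-\rho(X,x_0))^2\le\varepsilon$. Let $\tilde Z$ be the projection of $Z$ onto the closed unit ball about $z_0$. Then $|Z-\tilde Z|=(|Z-z_0|-1)_+$, so $\mathbb E|Z-\tilde Z|^2\le\varepsilon$. The triangle inequality gives $\|\tilde R-\rho\|_2\le3\sqrt\varepsilon$. Finally, $\tilde R+\rho\le3$. ∎

## C Proof of Collapse and Roughness at Finite Width

We prove Thm. 4.4.

**Relaxation.** Let $\Pi$ be the set of probability measures on $[0,1]\times\mathbb R^d$ with first marginal $\nu$. Define

$$\langle\alpha,\alpha'\rangle=\iint\frac{|t-s|}{|z-w|}\,d\alpha(t,z)\,d\alpha'(s,w),\qquad F(\pi)=\langle\pi,\pi\rangle+\int|z|^2d\pi.$$

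If $Z$ is a centered representation, then $F$ takes the value $J(Z)$ at the law of $(L,Z)$.

The kernel is the increasing limit of the bounded continuous kernels $|t-s|/(|z-w|+\epsilon)$, so $F$ is weakly lower semicontinuous. Its sublevel sets are tight, and it is finite at the law of $(L,Le_1)$. Hence $F$ has a minimizer in $\Pi$. Let $\pi$ be any minimizer. It is centered, because translations change only the second term of $F$.

**Collapse.** Disintegrate $\pi=\nu(dt)\,\pi_t(dz)$, and suppose that $\pi_t$ is not a point mass for a set of $t$ of positive measure. By considering balls with rational centers and radii, we find $\eta>0$ and balls $B_1,B_2$ of a common radius $b$, with centers at least $6b$ apart, such that

$$T=\{t:\pi_t(B_1)\ge\eta,\ \pi_t(B_2)\ge\eta\}$$

has positive measure. For a Borel set $I\subset T$, define the signed measure

$$\xi_I=\mathbf 1_I(t)\,\nu(dt)\,\big[\pi_t(dz\mid B_1)-\pi_t(dz\mid B_2)\big].$$

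Its first marginal is zero, and $|\xi_I|\le\eta^{-1}\pi$. In particular, all pairings below converge absolutely.

Distances within one ball are at most $2b$, and distances between the balls are at least $4b$. Since $\nu$ has no atoms,

$$\langle\xi_T,\xi_T\rangle\ge\Big(\frac2{2b}-\frac2{4b}\Big)\iint_{T\times T}|t-s|\,d\nu\,d\nu>0.\tag{C.1}$$

Partition $T$ into sets $I_1,\dots,I_n$ by intersecting it with intervals of length $1/n$. For any linear combination $\xi$ of the $\xi_{I_j}$, both $\pi\pm\epsilon\xi$ belong to $\Pi$ when $\epsilon$ is small. Minimality gives

$$0\le F(\pi+\epsilon\xi)+F(\pi-\epsilon\xi)-2F(\pi)=2\epsilon^2\langle\xi,\xi\rangle.$$

The form is thus positive semidefinite on their span. By Cauchy–Schwarz,

$$\langle\xi_T,\xi_T\rangle\le n\sum_j\langle\xi_{I_j},\xi_{I_j}\rangle\le\frac n{\eta^2}\sum_j\iint_{t,s\in I_j}\frac{|t-s|}{|z-w|}\,d\pi\,d\pi.$$

For almost every $(t,z)$ with $t\in I_j$, Lem. C.1 bounds the inner integral by

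$$\frac{r^2}2+\frac1r\int_{I_j}|t-s|\,d\nu(s)\le\frac{r^2}2+\frac{p_1}{n^2r}.$$

Choosing $r=n^{-2/3}$ gives $\langle\xi_T,\xi_T\rangle\le\eta^{-2}(\frac12+p_1)\,n^{-1/3}$. For large $n$, this contradicts (C.1).

Thus every minimizer of $F$ is the law of $(L,\Phi(L))$ for a Borel map $\Phi$. Since the loss is noiseless, $\Phi(L)$ is a representation. It minimizes $J$, and hence $V$ by Lem. A.2. Conversely, every centered, calibrated minimizer of $V$ has the same value of $J$, so its law minimizes $F$. This proves existence and (1).

**Mass of balls.** Apply Lem. C.1 with radius $2r$. For $\pi$-almost every $(t,z)$ and all $r>0$,

$$\int_{|w-z|\le r}|t-s|\,d\pi(s,w)\le4r^3.$$

A measure on the line with mass $M$ and density at most $p_1$ has first absolute moment at least $M^2/(4p_1)$ about any point. Hence the closed ball of radius $r$ about $z$ has mass at most $4\sqrt{p_1}\,r^{3/2}$. Any ball of positive mass contains such a point $z$, so doubling the radius proves the bound in (2). The dimension bound follows from the mass distribution principle.

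**Roughness.** Suppose $\Phi$ is Hölder of exponent $\theta>2/3$ on a set $A$. Then $\Phi(A)$ is covered by $n$ balls of radius $O(n^{-\theta})$. By (2), $A$ has outer measure $O(n^{1-3\theta/2})$, which tends to zero. The points of differentiability form a countable union of sets on which $\Phi$ is Lipschitz, so they are also null. This proves (3). ∎

### C.1 Technical Lemmas

**Lemma C.1.** *Let $d\ge3$ and let $\pi$ minimize $F$. For $\pi$-almost every $(t,z)$ and all $r>0$,*

$$\int|t-s|\Big(\frac1{|z-w|}-\frac1r\Big)_+d\pi(s,w)\le\frac{r^2}2.$$

*Proof.* Let $\omega$ be uniform on the unit sphere. Since $1/|v|$ is superharmonic for $d\ge3$, we have $\mathbb E|v+r\omega|^{-1}\le1/|v|$. This average is symmetric in $|v|$ and $r$, so

$$\mathbb E|v+r\omega|^{-1}\le\min\{1/|v|,\,1/r\}.\tag{C.2}$$

Let $\alpha$ be the restriction of $\pi$ to a Borel set $B$. Obtain $\alpha_r$ from $\alpha$ by replacing $z$ with $z+r\omega$. By (C.2), all pairings among $\pi,\alpha,\alpha_r$ are finite. The measure $\pi+\epsilon(\alpha_r-\alpha)$ lies in $\Pi$ for $0\le\epsilon\le1$. The derivative of $F$ at $\epsilon=0$ is nonnegative, which means

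$$2\langle\alpha-\alpha_r,\pi\rangle\le r^2\pi(B).$$

By (C.2), $\langle\alpha-\alpha_r,\pi\rangle$ is at least the $\pi$-integral over $B$ of the left side of the claim. Since $B$ is arbitrary, the claim holds almost everywhere for all rational $r$. Monotonicity in $r$ extends it to all $r>0$. ∎

## D Proof of the Obstruction Under Label Noise

We prove Thm. 4.6. Let $D$, $\Psi$ and $b$ be as in Lem. D.1. Since the loss is not noiseless, $\mathbb Eb(X)>0$.

**The infimum.** Since $X$ has no atoms, some function $U$ of $X$ is uniform on $(0,1)$. For $\epsilon>0$ and $n\ge1$, take

$$Z=\Psi(X)\ \oplus\ \sqrt{b(X)}\,e_{\lceil nU\rceil}\ \oplus\ \epsilon\Gamma(U).$$

We always have $R^2\le\rho^2+\epsilon^2$. If $\lceil nU\rceil\ne\lceil nU'\rceil$, then $R\ge\rho$. Otherwise we use $\rho^3/R\le\epsilon^{-1}|U-U'|^{-1/3}$. Hence

$$\mathcal E(Z)\le\frac{\epsilon^2}2+\frac1\epsilon\,\mathbb E\big[|U-U'|^{-1/3}\,\mathbf 1_{|U-U'|\le1/n}\big].$$

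This tends to zero as $n\to\infty$ and then $\epsilon\to0$. By Lems. A.1 and A.2, the infimum over hidden layers is $V_*$. Applying Lem. A.3 with width $d-1$, followed by Lem. A.1, gives

$$V_{d,0}\le\Big(\frac{d-1}{d-3}\Big)^{3/4}V_*=V_*+O(1/d).$$

**Non-attainment.** By (A.3), a calibrated representation with $V=V_*$ has $R=\rho$ almost surely. Choose $\eta>0$ such that $A=\{x:D(x,x)\ge\eta^3\}$ has positive probability. By (D.1), $\rho\ge\eta$ on $A\times A$. By separability, some ball $B$ of radius $\eta/3$ satisfies $\mathbb P[X\in A,\ Z\in B]>0$. Then $R<\eta\le\rho$ with positive probability, a contradiction. A space of finite Hausdorff dimension has countable covers by arbitrarily small sets, so it is separable.

**Lower bound from the width.** Let $Z$ be calibrated of width $d$. Take $\tilde Z$ from Lem. B.2 and put $\delta=\|\tilde R^2-\rho^2\|_2$. By (A.3), $\delta^2\lesssim V(Z)-V_*$.

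Let $G$ and $H$ be the integral operators on $L^2$ of the law of $X$ whose kernels are the Gram kernels of $\tilde Z-\mathbb E\tilde Z$ and $\Psi-\mathbb E\Psi$. Both are positive semidefinite and trace class, and $G$ has rank at most $d$.

Centering a kernel in both variables is an orthogonal projection in $L^2$. It sends $\tilde R^2$ to the kernel of $-2G$, and $\rho^2$ to the kernel of $-2H$. Hence $\|G-H\|_{\mathrm{HS}}\le\delta/2$. The traces are

$$\operatorname{tr}G=\tfrac12\mathbb E\tilde R^2,\qquad\operatorname{tr}H=\tfrac12\mathbb E\rho^2-\mathbb Eb.$$

Let $P$ be the orthogonal projection onto the range of $G$. Then

$$\mathbb Eb-\frac\delta2\le\operatorname{tr}G-\operatorname{tr}H\le\operatorname{tr}\big(P(G-H)\big)\le\frac{\sqrt d\,\delta}2.$$

Thus $\delta\ge\mathbb Eb/\sqrt d$, which proves $V(Z)-V_*\gtrsim1/d$. ∎

### D.1 Technical Lemmas

**Lemma D.1.** *Let $L\in[0,1]$. Let $D(x,x')=\rho(x,x')^3$ be the mean absolute difference of independent draws from the conditional laws of $L$ at $x$ and $x'$, and put $b(x)=\frac12D(x,x)^{2/3}$. There is a bounded Borel map $\Psi:\mathcal X\to\ell_2$ such that*

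$$\rho(x,x')^2=\|\Psi(x)-\Psi(x')\|^2+b(x)+b(x').$$

*Proof.* Let $C_x$ be the conditional distribution function of $L$. Then

$$D(x,x')=\int_0^1(C_x+C_{x'}-2C_xC_{x'})=\|C_x-C_{x'}\|_2^2+\frac{D(x,x)+D(x',x')}2.\tag{D.1}$$

So $D$ is nonnegative and negative definite, and hence so is $D^{2/3}$. The kernel $D^{2/3}-b(x)-b(x')$ is negative definite and vanishes on the diagonal, so it is a squared Hilbert distance. It is a bounded continuous function of $(C_x,C_{x'})\in L^2[0,1]^2$. The resulting embedding is therefore bounded and continuous in $C_x$. It is Borel in $x$ and has separable range. ∎

## E Limitations

We optimize over free representations with the predictor fixed. We do not show that a particular architecture or optimizer reaches these minimizers, and we report no experiments. Our margins are measured in the hidden space, so the results do not contradict the empirical gains against input attacks in [1].

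The normalization matters. If only the diameter of an arbitrary metric is bounded, the discrete metric is trivially optimal. The rates in Thm. 4.3 use two-sided density bounds and may change for losses that concentrate near zero.

Thm. 4.4 does not cover widths 1 and 2, and it does not assert that $\Phi$ is continuous. It bounds the dimension of finite-width minimizers from below; their exact dimension remains open.
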